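\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\hatv}{\widehat{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\overline{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Feas}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\INF}{\mathrm{INF}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_G}

\title{Selling to strategic bidders and profiled agents\\ using stationary histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
We study revenue maximization with $n$ agents. Some are strategic bidders, and the others are \emph{profiled}: they only respond to a take-it-or-leave-it offer. The seller knows no prior. For each agent, he has a possibly wrong prediction of her valuation and a history of her past valuations and predictions. Different agents are independent, but over time we assume only \emph{stationarity}, with no mixing or ergodicity condition.

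For a single item and valuations in $[0,1]$, we give a polynomial-time truthful mechanism that uses histories of length $O(n\eps^{-2}\log(n/\eps))$ and comes within $\eps$, in expectation, of the optimal revenue for known priors. Up to the logarithm, this length is necessary even for independent samples. The same mechanism comes within $\eps$ of the higher revenue that is available when the agents with always-correct predictions are honest, without being told who these agents are. The guarantees extend to every downward-closed feasibility constraint with an optimization oracle, at the cost of a factor equal to its rank. Under such constraints, we also obtain $(1-\eps)$-approximations from histories of length $\widetilde O(n\eps^{-2})$ for monotone hazard rate (MHR) distributions and $\widetilde O(n\eps^{-3})$ for regular ones. In the regular case, the guarantee for correct predictions covers the MHR agents only. In contrast, mechanisms that ignore the order of the history can lose a constant amount of revenue with arbitrarily long histories.
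\end{abstract}

\section{Introduction}\label{sec:intro}

Auction theory has two standard ways of describing a seller's data. In the first, the data are \emph{samples}. They follow the distribution of a buyer's valuation and are independent of it, so they reveal the prior and nothing else. In the second, the data are \emph{predictions}. They may reveal the valuation itself, but they may also be misleading.

\citet{CK25} proposed a model that lies between the two. An item is sold to a strategic bidder or to a \emph{profiled} agent, who does not bid. The prediction for the profiled agent has the same distribution as her valuation, is correlated with it in an unknown way, and is independent of the other agent. For a known MHR prior, they analyze two mechanisms. Mechanism $M_{oc}$ is optimal when the prediction is correct, and mechanism $M_{pi}$ is optimal among those that disregard it. They ask what can be done with more agents, and with predictions of bounded error.

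Our starting point is that their assumption describes the agent's \emph{previous valuation}. Two random variables have the same distribution exactly when their joint law is that of two consecutive terms of a stationary process. A profiling service would of course remember more than one term. So, suppose that each agent's valuations form a stationary process and that the seller sees its last $m$ terms. These may be independent samples, or $m$ copies of the present valuation, or part of a slow cycle that points in the wrong direction. Can the seller earn nearly optimal revenue without knowing which? How long must the history be?

The theory of learning auctions from samples does not answer these questions. It relies on the empirical distribution being close to the prior, and a stationary history need not reveal the prior at any length. In fact, we show that every mechanism that treats the history as an unordered set of samples can lose a constant amount of revenue, already with one bidder and two possible valuations. Our main result is that a different kind of mechanism needs, up to logarithmic factors, no more data than the known bounds for independent samples. It also exploits correct predictions almost fully.

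More specifically, we allow any number of strategic bidders and profiled agents, and any downward-closed feasibility constraint. Let $k$ be the largest number of agents who can be served together. Each agent has a stationary process of valuations and predictions, and the processes of different agents are independent. For a set $H$ of agents, let $\OPT(H)$ be the optimal revenue of a seller who knows all the priors and is told the valuations of the agents in $H$. Our mechanisms are truthful and run in polynomial time, given an oracle for maximum-weight feasible sets. Up to the loss in Table~\ref{tab:results}, their expected revenue is at least
\[
\OPT(H)/\eta^2
\]
\emph{simultaneously for every} $\eta\ge1$ and \emph{every} set $H$ of agents whose predictions are always within a factor $\eta$ of their valuations. The mechanisms know neither $H$ nor $\eta$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
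\toprule
Valuations & Loss & Length of the history & \\
\midrule
in $[0,1]$ & additive $\eps$ & $O(nk\eps^{-2}\log(n/\eps))$ & Theorem~\ref{thm:bounded}\\
in $[1,h]$ & factor $1-\eps$ & $O(nh\eps^{-2}\log(nh/\eps))$ & Theorem~\ref{thm:bounded}\\
MHR & factor $1-\eps$ & $O(n\eps^{-2}\log^2(n/\eps))$ & Theorem~\ref{thm:unbounded}\\
regular, and MHR within $H$ & factor $1-\eps$ & $O(n\eps^{-3}\log^2(n/\eps))$ & Theorem~\ref{thm:unbounded}\\
\bottomrule
\end{tabular}
\caption{Our guarantees for independent agents with stationary histories.}\label{tab:results}
\end{table}

The choice $H=\emptyset$ is the \emph{robustness} guarantee. When all agents bid, it gives Myerson's revenue. For a single item, the four rows match, up to logarithmic factors, the upper bounds of \citet{GHZ19} for independent samples. By their lower bounds, the first, second and fourth rows are optimal up to such factors.

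The choice $\eta=1$ is the \emph{consistency} guarantee. In the two-agent MHR setting of \citet{CK25}, one mechanism earns a $1-\eps$ fraction of the revenue of $M_{oc}$ when the predictions are correct, and a $1-\eps$ fraction of the revenue of $M_{pi}$ in all cases. Our seller has a history where theirs has a prior, so this does not settle the one-prediction trade-off that they study. It shows that a history removes the trade-off.

The main idea is to learn a substitute for the virtual valuation without learning the distribution. From the history of each agent alone, we compute a rule that gives her a \emph{score}, and we select a feasible set of maximum total score. We identify two families of single-agent inequalities that together force this auction to be nearly optimal. The first says that an agent's scores are covered by her payments, whatever competition she faces. The second says that her scores are large enough to account for the profit of any fixed pricing rule, whatever the opportunity cost of serving her. For a known distribution, rounded virtual valuations satisfy both families. The inequalities are linear, so the minimax theorem lets us satisfy them on average along an \emph{arbitrary} sequence. Stationarity turns this average into a guarantee for the present sale. Choosing the starting point of the sequence independently for each agent keeps the scores independent, and this is what lets us combine the single-agent guarantees.

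We review related work next. Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:warmup} introduces scores and the two families of inequalities. Section~\ref{sec:capped} presents the mechanism for bounded valuations, and Section~\ref{sec:unbounded} treats MHR and regular distributions of unknown scale. In Section~\ref{sec:informed}, for predictions with finitely many values, we compete with a seller who knows how the predictions err. Section~\ref{sec:discussion} contains the impossibility result and open problems.

\paragraph{Related work.}
Revenue maximization with unreliable predictions was studied in a prior-free setting by \citet{XL22}. Besides \citet{CK25}, Bayesian models are analyzed by \citet{LMM25} and \citet{TTW26}. In both of the latter papers, the prior is known and a wrong prediction is an independent draw from it.

The study of auctions from independent samples goes back to \citet{DRY10} and \citet{CR14}. After improvements by \citet{MR15}, \citet{DHP16} and \citet{GN17}, nearly tight bounds were obtained by \citet{GHZ19}. \citet{CHMY22} extended the bound for bounded valuations to downward-closed constraints. When all agents bid, our score auctions are essentially the level auctions of \citet{MR15}.

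The closest work on dependent data is by \citet{DHL17}. They approach Myerson's revenue for a single item when the valuations follow a fast-mixing Markov chain with a product stationary distribution. Their algorithm calls an oracle for empirical revenue maximization. Its regret of $O(n^{3/5}T^{9/10})$ corresponds to $O(n^6\eps^{-10})$ rounds for an average loss of $\eps$. One can also run an experts algorithm over all discretized Myerson-type auctions, as \citet{BDHN17} do for adversarial sequences. This needs no mixing, but it uses exponentially many experts and leads to a cubic dependence on $1/\eps$ for bounded valuations.

We use several known tools. Satisfying many linear constraints online through a minimax argument is due to \citet{Bla56}; our version is close to that of \citet{LNPR22}, with the weight update of \citet{CMS07}. Forecasts that serve many decision problems at once are the subject of calibration \citep{FV98,KPST23}. Averaging over the length of the history is the online-to-batch conversion \citep{CCG04}, and related averages appear in the prediction of stationary processes \citep{Alg92}. Lemma~\ref{lem:scales} is a multi-scale experts bound of the kind proved by \citet{BDHN17}, which we derive by the perturbation method of \citet{KV05} and \citet{BH05}.

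\section{Preliminaries}\label{sec:prelim}

There are $n$ agents, each of whom is either a \emph{strategic bidder} or a \emph{profiled agent}. The sets of agents who can be served together form a downward-closed family $\Feas$ that contains all singletons. We write $k=\max_{S\in\Feas}|S|$ and, for a non-negative vector $z$,
\[
W(z)=\max_{S\in\Feas}\sum_{i\in S}z_i .
\]
Running times assume an oracle that returns a maximizer. For a single item, a matroid or a matching constraint, the oracle itself runs in polynomial time.

Agent $i$ has a non-negative valuation $v_{i,t}$ and a non-negative prediction $\hatv_{i,t}$ in each round $t\le0$. Throughout, we make two assumptions.
\begin{itemize}
\item Each process $(v_{i,t},\hatv_{i,t})_{t\le0}$ is \emph{stationary}: the law of a block of consecutive terms does not depend on the position of the block.
\item The processes of different agents are independent.
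\end{itemize}
The sale takes place in round $0$, and we abbreviate $v_i=v_{i,0}$ and $\hatv_i=\hatv_{i,0}$. The \emph{history} of length $m$ of agent $i$ consists of her valuations and predictions in rounds $-m,\dots,-1$, together with $\hatv_i$. A seller with no external predictor can use $\hatv_{i,t}=v_{i,t-1}$. As in the literature on samples, histories are exogenous and agents care only about the present sale.

A mechanism sees the histories and the bids of the strategic bidders, and selects a set $S\in\Feas$. The strategic bidders in $S$ are served. Each profiled agent in $S$ receives one offer, which she accepts if it is at most her valuation. As in \citet{CK25}, nothing is reallocated after a rejection. A mechanism is \emph{truthful} if payments are non-negative and, for all histories, bidding the true valuation is a dominant strategy with non-negative utility. Our mechanisms have this property for every outcome of their random choices. We denote by $\Rev(M)$ the expected revenue of $M$, where the expectation is also over the histories. Averaging over histories is unavoidable: a valuation that never changes may simply happen to be low.

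For $H\subseteq[n]$, let $\OPT(H)$ be the supremum of the expected revenue over truthful mechanisms that know the distributions of $v_1,\dots,v_n$, are told $v_i$ for each $i\in H$, and see no histories. The agents in $H$ are thus honest, and are only guaranteed non-negative utility. Let $\eta_H\in[1,\infty]$ be the smallest $\eta$ such that $v_i/\eta\le\hatv_i\le\eta v_i$ almost surely for all $i\in H$. In particular, $\eta_\emptyset=1$. Statements that involve $\eta_H$ refer to sets for which it is finite. No mechanism can guarantee more than $\OPT(\emptyset)$ in general, because the histories may be independent of the present valuations.

Let $\Fb_i(p)=\Pr[v_i\ge p]$, and let $R_i=\sup_p p\Fb_i(p)$ be the monopoly revenue of agent $i$. Her distribution is \emph{regular} if the revenue curve $q\mapsto q\cdot\sup\{p:\Fb_i(p)\ge q\}$ is concave on $(0,1]$. It is \emph{MHR} if $\Fb_i$ is log-concave. MHR distributions are regular, and regular distributions have finite monopoly revenue.

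We use Myerson's theory in the following form. The second claim is the optimality of the virtual-value rule for a seller with production cost $c$. See \citet{BR89} for this interpretation, and \citet[Chapter 3]{Har13} for the definition through the concave hull of the revenue curve, which needs no density.

\begin{lemma}[\citealt{Mye81}]\label{lem:myerson}
Let $v$ be a random valuation in $[0,b]$, with ironed virtual valuation $\overline\phi(v)\le b$. If a truthful mechanism serves the bidder with probability $x(v)$, then her expected payment is at most $\E[\overline\phi(v)x(v)]$. Moreover, for every $c\ge0$,
\[
\E\big[(\overline\phi(v)-c)^+\big]=\sup_{0\le p\le b}\,(p-c)^+\Pr[v\ge p].
\]
\end{lemma}

\section{Analysis warm-up}\label{sec:warmup}

We first bound the benchmark in terms of the function $W$. Given a set $H$ and a \emph{cap} $b>0$, define independent random variables $Z_1^b,\dots,Z_n^b\in[0,b]$ as follows.
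\begin{itemize}
\item If $i\in H$, then $Z_i^b=\min\{v_i,b\}$.
\item If $i\notin H$ is strategic, then $Z_i^b$ is the positive part of the ironed virtual valuation of $\min\{v_i,b\}$.
\item If $i\notin H$ is profiled, then $Z_i^b$ is the constant $\sup_{p\le b}p\Fb_i(p)$.
\end{itemize}
Let $\B^b(H)=\E[W(Z^b)]$ and $\B(H)=\sup_b\B^b(H)$.

\begin{lemma}\label{lem:benchmark}
We have $\OPT(H)\le\B(H)$. If all valuations are at most $b$, then $\OPT(H)\le\B^b(H)$.
\end{lemma}

\begin{proof}
Assume first that all valuations are at most $b$. The expected payment of each agent $i$ is at most $\E[Z_i^b\,\one\{i\in S\}]$. For $i\in H$, this holds because her utility is non-negative. For a strategic bidder outside $H$, it follows from Lemma~\ref{lem:myerson}. For a profiled agent outside $H$, it holds because her selection and her offer are independent of $v_i$. Summing over $i$ gives the bound $\B^b(H)$.

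In general, run a given mechanism on the valuations $\min\{v_i,b\}$. Its expected revenue is then at most $\B^b(H)$, and its revenue is unchanged on the event that no valuation exceeds $b$. Since payments are non-negative, monotone convergence as $b\to\infty$ completes the proof.
\end{proof}

The next lemma lets us compare two values of $\E[W(\cdot)]$ one agent at a time.

\begin{lemma}\label{lem:compare}
Let $X$ and $Y$ be random vectors, each with independent, bounded and non-negative coordinates. Suppose that $\delta_i,\theta_i\ge0$ and that
\[
\E[(Y_i-c)^+]\le\E[(X_i-c)^+]+\delta_i+\theta_ic\qquad\text{for all $i$ and all $c\ge0$.}
\]
Then $\E[W(Y)]\le\E[W(X)]+\sum_i\delta_i+\big(\sum_i\theta_i\big)\,\E[W(X)+W(Y)]$.
\end{lemma}

\begin{proof}
For every non-negative vector $z$, we have $W(z)=W(0,z_{-i})+(z_i-c)^+$, where
\[
c=W(0,z_{-i})-\max_{S\in\Feas:\,i\in S}\ \sum_{j\in S\setminus\{i\}}z_j
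\]
depends only on $z_{-i}$ and lies in $[0,W(0,z_{-i})]$. Take $X$ and $Y$ independent, and replace the coordinates of $Y$ by those of $X$ one at a time. At step $i$, the quantity $c$ is independent of $(X_i,Y_i)$ and is at most $W(X)+W(Y)$. Hence this step lowers the expectation of $W$ by at most $\delta_i+\theta_i\E[W(X)+W(Y)]$.
\end{proof}

In particular, by Lemmas~\ref{lem:myerson} and~\ref{lem:compare} with $\delta_i=\theta_i=0$, the quantity $\B^b(H)$ is non-decreasing in $b$. It is also non-decreasing in $H$, since $\E[(Z_i^b-c)^+]\le\E[(\min\{v_i,b\}-c)^+]$ in all three cases of the definition.

We now describe the auctions that we use. Fix a cap $b$ and an integer $m\ge3$. Let $\Delta=b/m$ and $G=\{\Delta,2\Delta,\dots,b\}$, and let $\rd{y}$ be the largest element of $G\cup\{0\}$ that is at most $y$. An \emph{offer} is an element $p$ of $G\cup\{\infty\}$, where $\infty$ means that the agent is turned away. For an agent with valuation $v$, define
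\[
r(p,v)=p\cdot\one\{v\ge p\},\qquad
x(p,v)=\begin{cases}\one\{v\ge p\}&\text{if she is strategic,}\\ \one\{p<\infty\}&\text{if she is profiled,}\end{cases}
\]
with $r(\infty,v)=0$. Thus $r$ is the revenue from the offer, and $x$ indicates whether the offer takes up a place in the selected set. In both cases, $x$ is non-increasing in $p$ and $r\le bx$.

A \emph{schedule} is a non-decreasing map $P:G\to G\cup\{\infty\}$. We think of $P(c)$ as the offer to make when selecting the agent has opportunity cost $c$, and we set $P(\infty)=\infty$. The agent's \emph{score} is
\[
\sigma=\sigma(P,v)=\Delta\sum_{z\in G}x(P(z),v).
\]
The summands are non-increasing in $z$. Therefore,
\begin{align}
\one\{\sigma\ge c\}&=x(P(c),v)&&\text{for }c\in G,\label{eq:threshold}\\
(\sigma-c)^+&=\Delta\sum_{z\in G:\,z>c}x(P(z),v)&&\text{for }c\in G\cup\{0\}.\label{eq:excess}
\end{align}

The \emph{score auction} with schedules $P_1,\dots,P_n$ computes the score $\sigma_i$ of each strategic bidder from her bid. The score of a profiled agent does not depend on her valuation. The auction selects a set $S\in\Feas$ of maximum total score, breaking ties in favor of the smallest $\sum_{i\in S}2^i$. An agent with score $0$ is never selected, and a selected agent remains selected if her score increases. So agent $i$ is selected exactly when $\sigma_i\ge c_i$, for some $c_i\in G\cup\{\infty\}$ that depends only on the other scores. If selected, she is charged or offered the price $P_i(c_i)$.

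By (\ref{eq:threshold}), a strategic bidder is served exactly when her bid is at least $P_i(c_i)$. The auction is therefore truthful, and
\begin{equation}\label{eq:auction}
\text{its revenue is }\sum_i r(P_i(c_i),v_i),\qquad\text{while}\qquad W(\sigma_1,\dots,\sigma_n)=\sum_i\sigma_i\,\one\{\sigma_i\ge c_i\}.
\end{equation}

The following lemma introduces our two families of inequalities. The first will connect the two sums in (\ref{eq:auction}), and the second will supply the hypothesis of Lemma~\ref{lem:compare}.

\begin{lemma}\label{lem:response}
For either kind of agent and every distribution of $v$, there is a schedule $P$ whose score $\sigma$ satisfies, for every $c\in G$ and every offer $p$,
\begin{align}
\E[\sigma\,\one\{\sigma\ge c\}]&\le\E[r(P(c),v)],\label{eq:sound}\\
\E[r(p,v)]&\le\E[(\sigma-c+\Delta)^++c\,x(p,v)].\label{eq:competitive}
\end{align}
\end{lemma}

\begin{proof}
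Let $q(p)=\E[x(p,v)]$ and $u(c)=\max_p\{\E[r(p,v)]-c\,q(p)\}$, where $p$ ranges over all offers. Let $P(c)$ be the smallest maximizer. An offer $p<P(c)$ is strictly worse than $P(c)$ at cost $c$. Since $q(p)\ge q(P(c))$, it remains strictly worse at every larger cost. Hence $P$ is a schedule.

We have $u(b)=0$, because $r\le bx$ and the offer $\infty$ has profit $0$. For $z,z+\Delta\in G$, using each of the two optimal offers at the other cost gives
\[
\Delta\,q(P(z+\Delta))\le u(z)-u(z+\Delta)\le\Delta\,q(P(z)).
\]
Summing over $z=c,\dots,b-\Delta$ and using (\ref{eq:excess}), we obtain
\[
\E[(\sigma-c)^+]\le u(c)\le\E[(\sigma-c+\Delta)^+].
\]
Adding $c\,q(P(c))=c\Pr[\sigma\ge c]$ to both sides of the left inequality gives (\ref{eq:sound}). The right inequality and the definition of $u(c)$ give (\ref{eq:competitive}).
\end{proof}

\section{The capped mechanism}\label{sec:capped}

From now on, $\eps\in(0,1/12]$ is a rational parameter and $\alpha=1-2\eps$. We first satisfy the inequalities of Lemma~\ref{lem:response} when there is no distribution at all. Consider the following online problem for a single agent. In round $t$, a learner sees $N$ \emph{suggested offers} $y_{t,1},\dots,y_{t,N}$, chooses a schedule $P_t$, and then sees the valuation $v_t$. Write $\sigma_t=\sigma(P_t,v_t)$.

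\begin{lemma}\label{lem:online}
Let $D=\frac{2b}{\eps}\ln(m(N+1))$. There is a randomized polynomial-time learner, which is not told the number of rounds, with the following property. For every fixed finite sequence of suggestions and valuations, every $c\in G$ and every $j\in[N]$,
\begin{align*}
\E\sum_t r(P_t(c),v_t)&\ge\alpha\,\E\sum_t\sigma_t\,\one\{\sigma_t\ge c\}-D,\\
\E\sum_t\big((\sigma_t-c+\Delta)^++c\,x(y_{t,j},v_t)\big)&\ge\alpha\sum_t r(y_{t,j},v_t)-D.
\end{align*}
\end{lemma}

\begin{proof}
The learner maintains $J=m(N+1)$ \emph{tests}. In round $t$, a test $g$ is given by two functions $A_{t,g}$ and $B_{t,g}$ of a schedule $P$ and a valuation $v$. With $\sigma=\sigma(P,v)$, they are
\begin{align*}
A_{t,g}&=\sigma\,\one\{\sigma\ge c\},&B_{t,g}&=r(P(c),v)&&\text{for }g=c\in G,\\
A_{t,g}&=r(y_{t,j},v),&B_{t,g}&=(\sigma-c+\Delta)^++c\,x(y_{t,j},v)&&\text{for }g=(c,j)\in G\times[N].
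\end{align*}
All these functions take values in $[0,2b]$ and depend on $v$ only through $\rd{v}$. Each test has a weight $w_g$, initially $1$. In round $t$, the learner draws $P_t$ from a distribution over schedules such that
\begin{equation}\label{eq:minimax}
\E_P\sum_g w_g\big(A_{t,g}(P,v)-B_{t,g}(P,v)\big)\le0\qquad\text{for every }v\in G\cup\{0\}.
\end{equation}
To see that one exists, view the sum as the payoff of a finite zero-sum game between $P$ and $v$. By Lemma~\ref{lem:response}, every distribution of $v$ has a response $P$ that makes the expectation of each summand non-positive. The minimax theorem gives (\ref{eq:minimax}). After seeing $v_t$, the learner multiplies each weight $w_g$ by
\[
1+\frac{\eps}{2b}\big(A_{t,g}(P_t,v_t)-B_{t,g}(P_t,v_t)\big).
\]

The weights remain positive and, by (\ref{eq:minimax}), their expected sum never increases. By Jensen's inequality, the final weight of each test satisfies $\E[\ln w_g]\le\ln J$. Fix a test, and write $A_t$ and $B_t$ for its realized values. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(A_t-B_t)^2\le2b(A_t+B_t)$, we get
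\[
\frac{\eps}{2b}\,\E\sum_t\big((1-\eps)A_t-(1+\eps)B_t\big)\le\ln J.
\]
Since $\frac{1-\eps}{1+\eps}\ge\alpha$, it follows that $\E\sum_tB_t\ge\alpha\,\E\sum_tA_t-D$, as required.

It remains to find the distribution in (\ref{eq:minimax}) efficiently. By (\ref{eq:threshold}), (\ref{eq:excess}) and the identity $\sigma\,\one\{\sigma\ge c\}=(\sigma-c)^++c\,\one\{\sigma\ge c\}$, each function $A_{t,g}-B_{t,g}$ is a sum of terms that depend on at most one entry of $P$. So (\ref{eq:minimax}) is a system of $m+1$ linear inequalities in the numbers $\rho(c,p)=\Pr[P(c)\le p]$, for $c,p\in G$. These numbers lie in $[0,1]$, and are non-decreasing in $p$ and non-increasing in $c$. Conversely, every such array arises from a random schedule: draw one uniform $\xi\in(0,1]$ and set $P(c)=\min\{p:\rho(c,p)\ge\xi\}$, with $\min\emptyset=\infty$. Each round therefore requires one linear program with $m^2$ variables. The weights have polynomial bit length, because each $(A_t-B_t)/b$ is an integer multiple of $1/m$.
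\end{proof}

We use the following $N=m^2+m+1$ suggestions, each of which is a function of the prediction $\hatv$ of the current round.
\begin{itemize}
\item For each $p\in G\cup\{\infty\}$, the constant offer $p$.
\item For each $\gamma\in\{\frac1m,\frac2m,\dots,1\}$ and $\theta\in G$, the offer that equals $\rd{\gamma\hatv}$ if $\rd{\gamma\hatv}\ge\theta$, and $\infty$ otherwise.
\end{itemize}

The \emph{capped mechanism} $M_b$ is defined as follows. Independently for each agent $i$, it draws $\tau_i$ uniformly from $[m]$ and runs a fresh copy of the learner on her rounds $-\tau_i+1,\dots,0$. Let $P_i$ be the schedule that this copy chooses in round $0$. The mechanism runs the score auction with $P_1,\dots,P_n$. The schedules do not depend on the bids, so $M_b$ is truthful.

Write $\sigma_i=\sigma(P_i,v_i)$ and $\delta=\frac{8b\ln m}{\eps m}$. Since $m(N+1)\le m^4$, we have $D/m\le\delta$.

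\begin{lemma}\label{lem:stationary}
For every agent $i$ and every suggestion $y=y(\hatv_i)$,
\begin{align}
\E[r(P_i(c),v_i)]&\ge\alpha\,\E[\sigma_i\,\one\{\sigma_i\ge c\}]-\delta&&\text{for all }c\in G\cup\{\infty\},\label{eq:S}\\
\E[(\sigma_i-c)^+]&\ge\E[\alpha\,r(y,v_i)-c\,x(y,v_i)]-\delta-\Delta&&\text{for all real }c\ge0.\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
Consider a single run of the learner on the $m$ rounds $-m+1,\dots,0$ of agent $i$. By stationarity, its first $\tau$ rounds have the same law as the rounds $-\tau+1,\dots,0$. Hence, given $\tau_i=\tau$, the triple $(P_i,\hatv_i,v_i)$ has the law of the schedule, prediction and valuation in the $\tau$-th round of this run. The expectation of any bounded function of the triple thus equals its expected average over the run.

Condition on the agent's process, apply Lemma~\ref{lem:online}, take expectations and divide by $m$. This gives (\ref{eq:S}), which is trivial for $c=\infty$. It also gives
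\[
\E[(\sigma_i-c'+\Delta)^++c'\,x(y,v_i)]\ge\alpha\,\E[r(y,v_i)]-\delta\qquad\text{for all }c'\in G.
\]
For $c<b$, choose $c'\in G$ with $c'-\Delta\le c<c'$. Then $(\sigma_i-c'+\Delta)^++c'x\le(\sigma_i-c)^++cx+\Delta$ for $x\in\{0,1\}$, and (\ref{eq:C}) follows. For $c\ge b$, the right-hand side of (\ref{eq:C}) is negative.
\end{proof}

Next, we compare the scores with the variables that define the benchmark.

\begin{lemma}\label{lem:dominate}
Fix a set $H$ and let $\eta=\eta_H$. For every agent $i$ and every $c\ge0$,
\[
\E[(\alpha Z_i^b/\eta^2-c)^+]\le\E[(\sigma_i-c)^+]+\delta+3\Delta.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the maximum of $\E[\alpha\,r(y,v_i)-c\,x(y,v_i)]$ over the suggestions $y$. The offer $\infty$ shows that $\Pi\ge0$. By (\ref{eq:C}), it suffices to bound the left-hand side by $\Pi+2\Delta$.

Suppose that $i\notin H$. Since $\eta\ge1$, we may drop the factor $1/\eta^2$. Take $p\in[0,b]$ and let $p'=\rd{p}$. If the agent is strategic, then
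\[
(\alpha p-c)^+\Fb_i(p)\le(\alpha p'-c)^+\Fb_i(p')+\Delta\le\Pi+\Delta.
\]
If she is profiled, then
\[
(\alpha p\Fb_i(p)-c)^+\le(\alpha p'\Fb_i(p')-c)^++\Delta\le\Pi+\Delta.
\]
In both cases, the last step uses the constant offer $p'$ when $p'>0$ and is trivial when $p'=0$. The supremum of the leftmost expression over $p$ is $\E[(\alpha Z_i^b-c)^+]$, by Lemma~\ref{lem:myerson} in the first case and by definition in the second.

Now suppose that $i\in H$. The claim is immediate if $c\ge\alpha b$. It is also immediate if $\eta>m$, since then $Z_i^b/\eta^2\le\Delta$. Otherwise, let $\gamma$ be the largest multiple of $1/m$ that is at most $1/\eta$, and let $\theta$ be the smallest element of $G$ that exceeds $c/\alpha$. Almost surely, the price $p=\rd{\gamma\hatv_i}$ satisfies
\[
v_i\ge p\ge\min\{\gamma v_i/\eta,\,b\}-\Delta\ge(\gamma/\eta)Z_i^b-\Delta\ge Z_i^b/\eta^2-2\Delta.
\]
The suggestion $(\gamma,\theta)$ offers $p$ exactly when $\alpha p>c$, and this offer is accepted. For either kind of agent, we conclude that $\Pi\ge\E[(\alpha p-c)^+]\ge\E[(\alpha Z_i^b/\eta^2-c)^+]-2\Delta$.
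\end{proof}

\begin{lemma}\label{lem:capped}
For every cap $b$ and every set $H$, with no assumption on the distributions,
\[
\Rev(M_b)\ge(1-4\eps)\frac{\B^b(H)}{\eta_H^2}-\frac{19\,nb\ln m}{\eps m}.
\]
\end{lemma}

\begin{proof}
The pairs $(P_i,v_i)$ are independent across agents, because the processes, the lengths $\tau_i$ and the random choices of the learners all are. In particular, $c_i$ is independent of $(P_i,v_i)$. We can therefore condition on $c_i$ and apply (\ref{eq:S}). Summing over $i$ and using (\ref{eq:auction}), we get
\[
\Rev(M_b)\ge\alpha\,\E[W(\sigma_1,\dots,\sigma_n)]-n\delta.
\]
The scores are independent, so Lemmas~\ref{lem:compare} and~\ref{lem:dominate} give
\[
\E[W(\sigma_1,\dots,\sigma_n)]\ge\alpha\,\B^b(H)/\eta_H^2-n(\delta+3\Delta).
\]
Finally, $\alpha^2\ge1-4\eps$ and $2\delta+3\Delta\le\frac{19b\ln m}{\eps m}$.
\end{proof}

We are ready for our first main result.

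\begin{theorem}\label{thm:bounded}
Consider independent agents with stationary histories and a downward-closed constraint of rank $k$. In each of the following cases, there is a truthful mechanism that runs in polynomial time, given the oracle for $W$, and has the stated guarantee simultaneously for all sets $H$.
\begin{enumerate}
\item For valuations in $[0,1]$, histories of length $O(nk\eps^{-2}\log(n/\eps))$ yield expected revenue at least $\OPT(H)/\eta_H^2-\eps$.
\item For valuations in $[1,h]$, histories of length $O(nh\eps^{-2}\log(nh/\eps))$ yield expected revenue at least $(1-\eps)\OPT(H)/\eta_H^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V=\max_H\OPT(H)/\eta_H^2$. We apply Lemmas~\ref{lem:benchmark} and~\ref{lem:capped} to a maximizing set.

In the first case, $V\le k$. Mechanism $M_1$ with parameter $\eps/(8k)$ earns at least $V-\eps/2-\frac{152\,nk\ln m}{\eps m}$. This is at least $V-\eps$ when $m/\ln m\ge304\,nk/\eps^2$.

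In the second case, $V\ge\OPT(\emptyset)\ge1$. Mechanism $M_h$ with parameter $\eps/8$ earns at least $(1-\eps/2)V-\frac{152\,nh\ln m}{\eps m}$. This is at least $(1-\eps)V$ when $m/\ln m\ge304\,nh/\eps^2$.
\end{proof}

\section{Handling unbounded valuations}\label{sec:unbounded}

For MHR and regular distributions, we first show that a suitable cap loses little revenue. This cap depends on the optimal revenue, which a stationary history need not reveal. We will therefore let a second learner choose among many caps.

Throughout this section, all distributions are regular. Let $\B_0=\B(\emptyset)$ and $R=\max_iR_i$. We assume $R>0$, since otherwise all valuations are zero. For $H=\emptyset$, we have $\E[Z_i^b]=\sup_{p\le b}p\Fb_i(p)$ for both kinds of agents, and hence
\begin{equation}\label{eq:scale}
R\le\B_0\le nR.
\end{equation}
We need two standard tail estimates. First, a regular distribution satisfies
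\begin{equation}\label{eq:regular}
y\Fb_i(y)\ge(1-\Fb_i(y))\,p\Fb_i(p)\qquad\text{for }0\le y\le p.
\end{equation}
This is trivial unless $0<\Fb_i(p)\le\Fb_i(y)<1$. In that case, the revenue curve takes the values $p\Fb_i(p)$ and $y\Fb_i(y)$ at these two quantiles and is non-negative at $1$, so (\ref{eq:regular}) follows from concavity. Second, an MHR distribution with mean $\mu_i>0$ satisfies
\begin{equation}\label{eq:mhr}
\mu_i\le eR_i\qquad\text{and}\qquad\E[(v_i-y)^+]\le\mu_ie^{-y/\mu_i}\quad\text{for }y\ge0.
\end{equation}
The first inequality appears in \citet{DRY10}. For the second, log-concavity gives $\Fb_i(y+z)\le\Fb_i(y)\Fb_i(z)$. Integrating over $z$ shows that $T(y)=\E[(v_i-y)^+]$ satisfies $T(y)\le\mu_i\Fb_i(y)=-\mu_iT'(y)$ almost everywhere.

Call a set $H$ \emph{admissible} if all its agents have MHR distributions. Then $\B(H)$ is finite. Define
\[
\lambda=\begin{cases}e\ln(en/\eps)&\text{in the case where all distributions are MHR,}\\ \max\{e\ln(en/\eps),\,1/\eps\}&\text{in the general regular case.}\end{cases}
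\]

\begin{lemma}\label{lem:truncate}
If $b\ge\lambda\B_0$ and $H$ is admissible, then $\B^b(H)\ge(1-6\eps)\B(H)$.
\end{lemma}

\begin{proof}
Fix $b'>b$. We apply Lemma~\ref{lem:compare} to $X=Z^b$ and $Y=(1-\eps)Z^{b'}$.

Consider an agent $i$ with an MHR distribution. We claim that
\[
\E[(Z_i^{b'}-c)^+]\le\E[(Z_i^b-c)^+]+\E[(v_i-b)^+].
\]
For $i\in H$, this holds pointwise. For $i\notin H$, lowering a price $p>b$ to $b$ reduces each of $p\Fb_i(p)$ and $(p-c)^+\Fb_i(p)$ by at most $(p-b)\Fb_i(p)\le\E[(v_i-b)^+]$, which proves the claim. By (\ref{eq:scale}) and (\ref{eq:mhr}),
\[
\E[(v_i-b)^+]\le e\B_0\,e^{-b/(e\B_0)}\le\eps\B_0/n.
\]
So we can take $\delta_i=\eps\B_0/n$ and $\theta_i=0$.

Now consider an agent $i$ whose distribution is not MHR. Then $i\notin H$ and $b\ge\B_0/\eps$. Hence $q_i=\Fb_i(b)\le R_i/b\le\eps$, and (\ref{eq:regular}) gives $(1-\eps)p\Fb_i(p)\le bq_i$ for all $p\ge b$. If the agent is profiled, this shows that $Y_i\le X_i$, and we take $\delta_i=\theta_i=0$. If she is strategic, it shows that
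\[
((1-\eps)p-c)^+\Fb_i(p)\le bq_i\le(b-c)^+\Fb_i(b)+cq_i\qquad\text{for all }p\ge b.
\]
By Lemma~\ref{lem:myerson}, we can take $\delta_i=0$ and $\theta_i=q_i$.

If there are strategic bidders of this last kind, offer them the price $b$ one after another until someone accepts. By Lemma~\ref{lem:benchmark}, the resulting revenue $b(1-\prod_i(1-\theta_i))$ is at most $\B_0\le\eps b$. So in all cases, $\sum_i\theta_i\le-\ln(1-\eps)\le2\eps$. Lemma~\ref{lem:compare} now gives
\[
(1-\eps)\B^{b'}(H)\le\B^b(H)+\eps\B_0+4\eps\B(H).
\]
The lemma follows by letting $b'\to\infty$ and using $\B_0\le\B(H)$.
\end{proof}

The loss of the second learner has to be proportional to the cap with which it is compared, even when much larger caps are available.

\begin{lemma}\label{lem:scales}
Let $C$ be a finite non-empty set of integer powers of two with $\max C\le m^4\min C$. Let $Y_t(b)\in[0,kb]$ be gains that are fixed in advance, for each round $t$ and each $b\in C$. There is a randomized rule that chooses $b_t\in C$ from the gains of the rounds before $t$ such that, for every $b\in C$,
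\[
\E\sum_tY_t(b_t)\ge(1-\eps)\sum_tY_t(b)-\frac{7kb\ln m}{\eps}.
\]
\end{lemma}

\begin{proof}
Number the rounds from $1$. Draw independent non-negative integers $\Gamma_b$ with $\Pr[\Gamma_b\ge s]=(1-\eps)^s$ for $s=0,1,\dots$. Let $L=\lceil4\eps^{-1}\ln m\rceil$ and $\xi(b)=kb(\Gamma_b-L)$. The rule chooses the smallest cap $b_t$ that maximizes $\xi(b)+\sum_{t'<t}Y_{t'}(b)$. In round $t$, this maximum increases by at most $Y_t(b_{t+1})$. Hence, for every $b\in C$,
\[
\xi(b_1)+\sum_tY_t(b_{t+1})\ge\xi(b)+\sum_tY_t(b).
\]
We have $\xi(b)\ge-kbL$. Also, $\E[(\Gamma_{b'}-L)^+]\le(1-\eps)^L/\eps\le m^{-4}/\eps$ for every $b'$, and $\sum_{b'\in C}b'\le2m^4b$. Thus $\E[\xi(b_1)]\le2kb/\eps$. Since $L+2/\eps\le7\eps^{-1}\ln m$, we get
\[
\E\sum_tY_t(b_{t+1})\ge\sum_tY_t(b)-\frac{7kb\ln m}{\eps}.
\]

It remains to show that $\Pr[b_t=b']\ge(1-\eps)\Pr[b_{t+1}=b']$ for every $b'\in C$. Condition on all the integers other than $\Gamma_{b'}$. There is an integer $s\ge0$ such that $b_{t+1}=b'$ exactly when $\Gamma_{b'}\ge s$. Removing round $t$ lowers the total of $b'$ by at most $kb'$ and raises no other total. So $\Gamma_{b'}\ge s+1$ implies $b_t=b'$, and the claim follows.
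\end{proof}

Our final mechanism $M^*$ uses histories of length $2m$. For $-m<t\le0$, let $Y_t(b)\in[0,kb]$ be the revenue that $M_b$ would earn in round $t$ from truthful bids, using the $m$ preceding rounds and fresh random choices. For $t<0$, the seller can compute $Y_t(b)$ by simulation. Mechanism $M^*$ draws $\tau$ uniformly from $[m]$ and sets $a=\max_iv_{i,-\tau}$. It lets $C$ be the set of powers of two in $[a/m^2,am^2]$, or $C=\{1\}$ if $a=0$. It applies the rule of Lemma~\ref{lem:scales} to the rounds $-\tau+1,\dots,0$, and runs the capped mechanism with the cap chosen for round $0$. This cap does not depend on the bids, so $M^*$ is truthful. Since $|C|=O(\log m)$, it runs in polynomial time.

\begin{theorem}\label{thm:unbounded}
Consider independent agents with stationary histories and regular valuation distributions, and any downward-closed constraint. There is a truthful mechanism that runs in polynomial time, given the oracle for $W$, uses histories of length $O(n\eps^{-3}\log^2(n/\eps))$, and has expected revenue at least $(1-\eps)\OPT(H)/\eta_H^2$ simultaneously for all sets $H$ of agents with MHR distributions, including $H=\emptyset$. If all distributions are MHR, then length $O(n\eps^{-2}\log^2(n/\eps))$ suffices.
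\end{theorem}

\begin{proof}
Run $M^*$ with $m/\ln m\ge54\,n\lambda/\eps^2$. For the analysis, let $b$ be the power of two in $[\lambda\B_0,2\lambda\B_0)$.

We first show that $\Pr[b\notin C]\le2/m$. By (\ref{eq:scale}), $\Pr[a>bm^2]\le nR/(bm^2)\le1/m$. Also, $b/m^2\le2\lambda nR/m^2\le R/m$. Take an agent $i$ with $R_i=R$. Prices below $y=R/m$ earn at most $y<R$ from her, so $R=\sup_{p\ge y}p\Fb_i(p)$. Then (\ref{eq:regular}) gives $y\ge(1-\Fb_i(y))R$. Hence $\Pr[a<b/m^2]\le\Pr[v_i<y]\le1/m$.

Independent stationary processes are jointly stationary. As in the proof of Lemma~\ref{lem:stationary}, $\Rev(M^*)$ therefore equals the expected average gain of a single run of the rule on the rounds $-m+1,\dots,0$, with $C$ determined by round $-m$. Moreover, $\E[Y_t(b)]=\Rev(M_b)$ for each of these rounds. Condition on the processes and on the random choices of the capped mechanisms. If $b\in C$, apply Lemma~\ref{lem:scales}; otherwise, use the fact that gains are non-negative. Since $Y_t(b)\le kb$, we obtain
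\[
\Rev(M^*)\ge(1-\eps)\Rev(M_b)-\frac{7kb\ln m}{\eps m}-kb\Pr[b\notin C].
\]

Let $V$ be the maximum of $\B(H)/\eta_H^2$ over the admissible sets, so that $V\ge\B_0$. By Lemmas~\ref{lem:capped} and~\ref{lem:truncate}, and since $k\le n$,
\[
\Rev(M^*)\ge(1-11\eps)V-\frac{27\,nb\ln m}{\eps m}\ge(1-11\eps)V-\eps\B_0\ge(1-12\eps)V.
\]
The theorem follows from Lemma~\ref{lem:benchmark}, after replacing $\eps$ by $\eps/12$ and substituting the two values of $\lambda$.
\end{proof}

\section{Competing with an informed seller}\label{sec:informed}

A prediction can be informative without being close to the valuation. It may be the name of a market segment, or the previous state of a Markov chain. The natural benchmark is then the optimal revenue $\INF$ of a truthful mechanism that sees the predictions $\hatv_1,\dots,\hatv_n$ and knows the joint law of each pair $(\hatv_i,v_i)$. We can approach this benchmark when the predictions take few values.

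\begin{theorem}\label{thm:informed}
Consider independent agents with stationary histories and a downward-closed constraint of rank $k$. Suppose that the valuations lie in $[0,1]$ and that the predictions for each agent take at most $d$ values. There is a truthful mechanism that runs in polynomial time, given the oracle for $W$, uses histories of length $O(nkd\,\eps^{-2}\log(nd/\eps))$, and has expected revenue at least $\INF-\eps$.
\end{theorem}

\begin{proof}
Modify $M_1$ so that each agent has one copy of the learner for each value of her prediction. Each of the rounds $-\tau_i+1,\dots,0$ is handled by the copy that corresponds to the prediction of that round. Apply Lemma~\ref{lem:online} to each copy, possibly with a different constant offer, and add the inequalities. The proof of Lemma~\ref{lem:stationary} then gives (\ref{eq:S}) and (\ref{eq:C}) with $d\delta$ in place of $\delta$, and with $y$ an arbitrary map from predictions to offers.

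Define $Z_i$ as in Section~\ref{sec:warmup} with $H=\emptyset$ and $b=1$, but from the conditional distribution of $v_i$ given $\hatv_i$. These variables are independent. The valuations are independent given the predictions, so Lemma~\ref{lem:benchmark} gives $\INF\le\E[W(Z)]$. Apply the first part of the proof of Lemma~\ref{lem:dominate} conditionally on each value of $\hatv_i$, choosing the best constant offer for that value. Averaging gives
\[
\E[(\alpha Z_i-c)^+]\le\E[(\sigma_i-c)^+]+d\delta+3\Delta\qquad\text{for all }c\ge0.
\]
As in Lemma~\ref{lem:capped}, the expected revenue is at least $(1-4\eps)\INF-\frac{19\,nd\ln m}{\eps m}$. Since $\INF\le k$, it suffices to use the parameter $\eps/(8k)$ and $m/\ln m\ge304\,nkd/\eps^2$.
\end{proof}

For example, let the valuations of each agent form a stationary Markov chain on $d$ points of $[0,1]$, and set $\hatv_{i,t}=v_{i,t-1}$. Then $\INF$ is the optimal revenue in the present sale for a seller who knows all transition probabilities and the entire past. The bound does not depend on mixing times, and it applies to periodic and reducible chains.

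\section{Discussion}\label{sec:discussion}

We have shown that independence across agents and stationarity over time suffice for nearly optimal revenue. Independent samples are a special case of our model. For that case and a single item, \citet{GHZ19} prove that $\Omega(n\eps^{-2})$, $\Omega(nh\eps^{-2})$ and $\Omega(n\eps^{-3})$ samples are necessary for valuations in $[0,1]$, valuations in $[1,h]$ and regular distributions, respectively. With independent samples, the loss given the history is non-negative, so Markov's inequality transfers these bounds to guarantees in expectation. Hence, for a single item and these three families, dependence over time changes the worst-case amount of data by at most logarithmic factors. We do not claim that our bound for MHR distributions is tight.

Our mechanisms read each history in order, whereas empirical revenue maximization and the mechanism of \citet{GHZ19} use only the empirical distribution. The next statement shows that the order cannot be discarded.

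\begin{theorem}\label{thm:order}
Consider one strategic bidder with valuations in $\{1,2\}$ and all predictions equal to $0$. Let $m$ be any positive multiple of $3$, and let $M$ be a truthful mechanism that depends on the history of length $m$ only through its empirical distribution. Then there is a stationary process for which $\Rev(M)\le\OPT(\emptyset)-1/10$.
\end{theorem}

\begin{proof}
Let $m=3\ell$. Suppose that the history contains $j$ twos, and let $1-a_j$ be the probability that $M$ serves the bid $1$. By truthfulness, the expected payment is at most $1-a_j$ for valuation $1$ and at most $1+a_j$ for valuation $2$. Assume that $M$ always loses less than $1/10$. We use periodic sequences with a uniformly random phase, which are stationary.

Take a sequence of period $m$ with $j$ twos per period. The history always contains $j$ twos, so the revenue is at most $1+a_j(2j/m-1)$, while $\OPT(\emptyset)=\max\{1,2j/m\}$. The choices $j=\ell$ and $j=2\ell$ give $a_\ell<3/10$ and $a_{2\ell}>7/10$.

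Now take the sequence that alternates between blocks of $2\ell$ ones and blocks of $2\ell$ twos. Here $\OPT(\emptyset)=1$. If round $0$ is among the first $\ell+1$ positions of a block of twos, the history contains $\ell$ twos. If it is among the first $\ell+1$ positions of a block of ones, the history contains $2\ell$ twos. In the remaining positions of either block, each count from $\ell+1$ to $2\ell-1$ occurs once, so the corresponding terms $\pm a_j$ cancel. Therefore,
\[
\Rev(M)\le1+\frac{\ell+1}{4\ell}(a_\ell-a_{2\ell})<1-\frac1{10},
\]
a contradiction.
\end{proof}

Stationarity also cannot be weakened to equality of the one-round distributions. Under that assumption alone, the whole history could consist of copies of one independent sample, and would be no more useful than that sample.

Several questions remain. Our consistency guarantee does not cover agents whose distributions are regular but not MHR, since most of their expected valuation can lie above the cap. It would also be interesting to determine the optimal length when the history of a profiled agent records only her responses to past offers. Finally, we would like to know whether a similar agent-by-agent construction exists for buyers with multi-dimensional valuations.

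\end{document}
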